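# On the Complexity of Consistency Problems for Neurons with an Arbitrary Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of training a neuron whose weights must come from a fixed set $W$ of real numbers, on Boolean examples of bounded coincidence and heaviness. For $W=\{0,1\}$, Schmitt proved NP-completeness from coincidence 1 and heaviness 4 on, and solvability in linear time otherwise. He asked what happens for other weight sets.

We determine the dividing line for every finite $W$. With three or more weights, NP-completeness always begins at coincidence 1 and heaviness 3. For two weights it begins at heaviness 3 if they have the same sign and differ by a factor greater than $3/2$, and at heaviness 4 otherwise. All remaining cases are solvable in linear time.

We also classify infinite weight sets. Either $W$ is convex up to scaling and consistency reduces to linear programming, or consistency is NP-hard for coincidence 1 and bounded heaviness. In the second case, if $W$ is symmetric and has unbounded range, as floating-point numbers with unbounded exponent do, hardness begins exactly at heaviness 3.

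> ... nature never makes leaps.
>
> —G. W. LEIBNIZ, *New Essays on Human Understanding*, Preface

## 1 Introduction

Training a neuron means finding weights and a threshold that reproduce a set of labelled examples. The consistency problem asks whether such values exist. It is a linear program when all real weights are permitted. A physical or digital synapse, however, offers only some of these values, and the difficulty of training depends on which ones.

Pitt and Valiant [15] proved that the problem is NP-complete for the weights $\{0,1\}$. Schmitt [16, 17] refined this by two parameters of the example set. Heaviness is the largest number of ones in an example, and coincidence is the largest number of ones shared by two examples. His main theorem gives NP-completeness for coincidence at least 1 and heaviness at least 4, and linear time in all other cases. In [16, Section 5] he suggested that every pair of weights might behave in the same way. He also asked about larger weight sets, and conjectured that they would widen the discrepancy between consistency and maximum consistency, which is hard from heaviness 2 on.

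Several later results bear on this question. Eiben *et al.* [8] found the dividing line between heaviness 3 and 4 for classification by Hamming balls, which amounts to the weights $\{-1,1\}$. Hardness results for networks with discrete weights are given in [6, 10]. For a finite weight set and a fixed threshold and heaviness, the theorem of Bulatov [4] and Zhuk [18] shows that the problem is in P or NP-complete, but it does not name the heaviness at which the change occurs. Over infinite domains, Bodirsky, Jonsson, and von Oertzen [3] and Jonsson and Thapper [13] derive NP-hardness from a missing interval. Their relations are semialgebraic or semilinear, and exact addition of unrestricted variables is available. In our problem every variable is confined to the weight set, no equation can be expressed, and the threshold is unknown.

In this paper we extend Schmitt's dichotomy to every finite weight set. Both of his expectations turn out to fail. The weights $\{1,2\}$ are hard at heaviness 3, whereas $\{2,3\}$ are not, and every finite set with more than two elements is hard at heaviness 3. We then drop finiteness and characterize the sets of real numbers for which consistency is NP-hard.

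Section 2 contains the definitions and the main theorems. Hardness is proved in Section 3, and the algorithms are given in Section 4. Section 5 discusses consequences and what remains open.

## 2 Definitions and Main Results

### 2.1 Neurons

A *weight set* is a set $W\subseteq\mathbb R$ with at least two elements. A *$W$-neuron* has weights $w\in W^n$ and a threshold $t\in\mathbb R$. On input $x\in\{0,1\}^n$ it outputs 1 if $w\cdot x\ge t$, and 0 otherwise. The $\{0,1\}$-neurons compute the class $\mathcal B$ of [16].

We call $W$ *convex up to scaling* if for all $a<c$ in $W$ and all $\varepsilon>0$ there is an $r>0$ such that every point of $[a,c]$ is within distance $\varepsilon$ of $rW$. Intervals, the integers, and the primes have this property (the last by the prime number theorem). Finite weight sets do not.

We call $W$ *symmetric* if $W=-W$. It has *unbounded range* if the ratios of its positive elements are unbounded. For each $p\ge1$, the floating-point numbers $\{m2^e : m,e\in\mathbb Z,\ |m|<2^p\}$ have both properties. They are not convex up to scaling, since an interval $[c,2c]$ contains only boundedly many of them.

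### 2.2 Examples

An *example* is a vector in $\{0,1\}^n$ with a label 1 (*positive*) or 0 (*negative*). Following [16], the *heaviness* of an example set is the maximum Hamming weight of its vectors. Its *coincidence* is the maximum inner product of the vectors of two distinct examples. Empty maxima are 0.

### 2.3 Consistency Problems

For a weight set $W$ and natural numbers $C,H$ we consider the following problem.

> CONS$(W,C,H)$
> INSTANCE: An example set $S$ with coincidence at most $C$ and heaviness at most $H$.
> QUESTION: Does some $W$-neuron give every example of $S$ its label?

The set $W$ is fixed and is not part of the instance. NP-hardness refers to polynomial-time many-one reductions, and linear time to a random access machine with uniform cost.

A threshold can always be lowered slightly so that no example attains it. Hence exchanging the labels makes CONS$(W,C,H)$ and CONS$(-W,C,H)$ equivalent. For finite $W$ the problem is in NP, because the order of the sums of at most $H$ weights can be kept in a fixed table.

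### 2.4 Main Results: Dichotomy Theorems for All Weight Sets

Call a pair $a<b$ *skew* if $0<3a<2b$ or $2a<3b<0$. For finite $W$ let
$$H_W=\begin{cases}3&\text{if } |W|\ge3 \text{ or } W \text{ is a skew pair},\\ 4&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let $W$ be a finite weight set. Then* CONS$(W,C,H)$ *is* NP*-complete if $C\ge1$ and $H\ge H_W$, and solvable in linear time otherwise. If $W\subseteq\mathbb Q$, coincidence 0 is solvable in linear time even without a bound on the heaviness.*

Schmitt's main theorem is the case $W=\{0,1\}$. The next theorem makes no assumption on $W$.

**Theorem 2** *Let $W$ be any weight set.*

*(a) If $W$ is not convex up to scaling, then* CONS$(W,1,H)$ *is* NP*-hard for some $H$. If moreover $0\in W\subseteq[0,\infty)$, then $H=9$ suffices.*

*(b) If $W$ is convex up to scaling, then consistency of arbitrary example sets is decided by linear programming in polynomial time. Only when $\inf W$ and $\sup W$ are finite, nonzero, and of equal sign does the algorithm need one further step, a comparison of a rational number with the constant $\sup W/\inf W$.*

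The further step never occurs for $W\subseteq\mathbb Z$. So for every set of integers, consistency is either in P without restrictions or NP-hard for coincidence 1 and bounded heaviness.

For a large class of infinite sets we again obtain the exact dividing line. The class includes all infinite symmetric sets of integers that fall under (a).

**Theorem 3** *Let $W$ be symmetric, of unbounded range, and not convex up to scaling. Then* CONS$(W,C,H)$ *is* NP*-hard if $C\ge1$ and $H\ge3$, and solvable in polynomial time otherwise.*

Theorem 1 follows from Theorems 6, 8, 13, 14 and Lemma 12. Theorem 2 follows from Theorems 10 and 15, and Theorem 3 from Theorems 11, 13 and Lemma 12.

## 3 NP-Hard Consistency Problems

A *constraint* of *width* $k\ge0$ is an inequality $x_1+\dots+x_k\ge t$ (*positive*) or $x_1+\dots+x_k<t$ (*negative*). Its variables need not be distinct. A *system* consists of finitely many variables and constraints, all with the same symbol $t$. A *solution* assigns elements of $W$ to the variables and a real number to $t$ so that all constraints hold.

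We first show that coincidence 1 can always be achieved. This is a sparse incomparability lemma in the sense of Feder and Vardi [9] and Kun [14]. Their results concern targets of bounded size. Decoding by medians lets us treat infinite $W$ as well.

**Lemma 4** *Fix $H$. From a system of width at most $H$ one can compute in polynomial time an instance of* CONS$(W,1,H)$ *that has a consistent $W$-neuron if and only if the system has a solution.*

*Proof.* We begin with a structure of constant size. For all large $\ell$ there is a set $E$ of $H$-tuples over an $\ell$-element set such that

- each tuple has distinct entries, and two tuples have at most one element in common;
- $E$ meets every box $A_1\times\dots\times A_H$ with all $|A_i|\ge\ell/4$.

To see this, draw $\lceil\ell^{5/4}\rceil$ tuples uniformly and independently. The expected number of draws that repeat an entry or share two elements with another draw is $O(\ell^{1/2})$. So with probability $1-o(1)$ there are at most $\ell$ such draws. By the Chernoff bound, each of the at most $2^{H\ell}$ boxes receives more than $\ell$ draws, except with probability $\exp(-\Omega(\ell^{5/4}))$. Deleting the offending draws gives $E$. Fix $E$ for a prime $\ell>8H$.

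Let the system have $m$ constraints. Let $q$ be the least power of $\ell$ with $q\ge m\ell$, and let $Q=\mathbb F_q^2$. Give each constraint $\ell$ one-dimensional $\mathbb F_q$-subspaces of its own. A *line* of the constraint is a set $\{s+\lambda r:\lambda\in\mathbb F_\ell\}$, where $s\in Q$ and $r\ne0$ lies in one of these subspaces. Distinct lines share at most one point, and no line belongs to two constraints.

Fix a constraint and a set $A\subseteq Q$ with $|A|\ge|Q|/2$, and choose $s$ and $r$ uniformly. A nontrivial character $\chi$ of $Q$ is trivial on exactly one one-dimensional subspace. On every other one, its sum over the nonzero elements is $-1$. Hence $\mathbb E\chi(r)\le1/\ell$. For $\lambda\ne\lambda'$, the events $s+\lambda r\in A$ and $s+\lambda'r\in A$ therefore have covariance
$$\sum_{\chi\ne1}|\widehat{1_A}(\chi)|^2\,\mathbb E\chi(r)\le\frac1{4\ell}.$$
The fraction of the line that lies in $A$ thus has mean at least $1/2$ and variance at most $1/(2\ell)$. It is below $1/4$ with probability at most $8/\ell<1/H$. Consequently, for any $H$ sets of size at least $|Q|/2$, the constraint has a line of which each set contains at least a quarter.

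Place one copy of $E$ on every line. The neuron has an input $(x,s)$ for each variable $x$ and each $s\in Q$. For a constraint on $x_1,\dots,x_k$ and a tuple $(s_1,\dots,s_H)$ on one of its lines, form the example with ones at $(x_1,s_1),\dots,(x_k,s_k)$. Label it according to the type of the constraint. The example set has heaviness at most $H$ and coincidence at most 1.

A solution of the system gives a consistent neuron, by assigning the value of $x$ to all inputs $(x,s)$. Conversely, let a consistent neuron be given. Assign to $x$ a median of the weights of the inputs $(x,s)$, chosen among these weights. For a positive constraint, let $A_i$ be the set of those $s$ for which the weight of $(x_i,s)$ is at most the value of $x_i$. Then $|A_i|\ge|Q|/2$, so some example of this constraint has $s_i\in A_i$ for all $i\le k$. Hence the medians sum to at least $t$. For a negative constraint use the weights that are at least the median. □

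A *gadget* is a system whose variables are divided into *terminals*, *parameters*, and *auxiliaries*. Given values for $t$ and the parameters, it *accepts* a tuple of terminal values if the auxiliaries can be chosen to satisfy it. Different copies of a gadget share the parameters and have their own auxiliaries. A gadget is *positive* if its terminals occur only in positive constraints, and *negative* if they occur only in negative ones. The set of accepted tuples is then closed upwards or downwards, respectively.

A *test* is a pair $(P,N)$ of a positive and a negative gadget, one with two terminals and the other with three. It *fits* the values $u<v$ if

- $P$ accepts every tuple with one entry $v$ and all others $u$, and
- $N$ accepts every tuple with one entry $u$ and all others $v$.

A *loop* of the test is a value $w$ such that both gadgets accept $(w,\dots,w)$.

**Lemma 5** *Let $F$ be a system and $(P,N)$ a test whose parameters are variables of $F$, all of width at most $H$. Suppose that the test fits a pair of weights under some solution of $F$, and has a loop under no solution of $F$. Then* CONS$(W,1,H)$ *is* NP*-hard.*

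*Proof.* Satisfiability with positive clauses of length 3 and negative clauses of length 2 is NP-complete. Indeed, in a 3SAT formula one may treat each literal as a variable and forbid complementary literals to be both true. By complementation the same holds with the lengths exchanged.

Given such a formula, add to $F$ a copy of $P$ for each positive clause and a copy of $N$ for each negative clause. A satisfying assignment yields a solution, with $v$ for true and $u$ for false.

Conversely, take a solution, and call a variable with value $w$ true if $P$ accepts $(w,\dots,w)$. In a positive clause, the variable of largest value is true. In a negative clause with smallest value $w$, the gadget $N$ accepts $(w,\dots,w)$. Since $w$ is not a loop, that variable is false. Now apply Lemma 4. □

This settles pairs of weights.

**Theorem 6** *Let $W=\{a,b\}$ with $a<b$. Then* CONS$(W,1,4)$ *is* NP*-hard. If $W$ is skew, so is* CONS$(W,1,3)$.

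*Proof.* Let $F$ be $3p+q<t\le2p+2q$. It is solvable and forces $p=a$, $q=b$. The test
$$P:\ x+y+z+q\ge t,\qquad N:\ x+y+2p<t$$
fits $a,b$ and has no loop.

For a skew pair we may assume $0<3a<2b$. Let $F$ be $3p<t\le2q$, and take
$$P:\ x+y+z\ge t,\qquad N:\ x+y<t.$$
This test fits $a,b$ under the solution $p=a$, $q=b$, $t=\min(2a+b,2b)$. Every solution of $F$ has $3a<t\le2b$, so there is no loop. □

For larger $W$ there is no evident system that fixes the threshold and the parameters. We therefore argue indirectly: if the problem is not NP-hard, loops can be added for as long as we wish. The construction is that of an existentially closed model (see [2] for its use in constraint satisfaction). It takes the place of passing to a core and adding constants [5].

Let ${}^*\mathbb R$ be the ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$, and ${}^*W$ the corresponding ultrapower of $W$. By Łoś's theorem, a first-order statement about classes of sequences holds in ${}^*\mathbb R$ exactly if it holds at almost all indices. We write $\operatorname{st}$ for the standard part, with values $\pm\infty$ at infinite elements. If $W$ is finite, then ${}^*W=W$.

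**Lemma 7** *Suppose that* CONS$(W,1,H)$ *is not* NP*-hard, and let $F_0$ be a solvable system of width at most $H$. Then there are $t\in{}^*\mathbb R$ and $M\subseteq{}^*W$ such that $F_0$ has a solution in $M$ with threshold $t$, and the following holds for this $t$.*

> (L) *Let a test of width at most $H$ have its parameter values in $M$. If it fits a pair from ${}^*W$, using auxiliary values in ${}^*W$, then it has a loop in $M$, using auxiliary values in $M$.*

*If $0\in W$, we may assume $0\in M$.*

*Proof.* We build solvable systems $F_0\subseteq F_1\subseteq\cdots$. At step $j$ we consider one test $(P,N)$ of width at most $H$ whose parameters are variables of $F_j$. We add $P(w,\dots,w)$ and $N(w,\dots,w)$, with a new variable $w$, if the result is solvable. Otherwise $F_{j+1}=F_j$. Only countably many tests arise, so we can arrange that each is considered at some step.

Choose a solution $\sigma_k$ of $F_k$ for each $k$. Let $t$ be the class of the sequence $(\sigma_k(t))_k$, and let $M$ consist of the classes of $(\sigma_k(x))_k$ for all variables $x$. These values satisfy every $F_j$.

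Take a test as in (L), and name its parameters by variables that have the given values. It was considered at some step $j$. By Łoś's theorem it fits a pair from $W$ under $\sigma_k$ for some $k\ge j$. By Lemma 5 it has a loop under some solution of $F_k$, hence under some solution of $F_j$. So the loop was added at step $j$.

Finally, adjoining 0 to $M$ preserves (L), since a parameter of value 0 can be omitted from the constraints. □

The next theorem is the main part of Theorem 1. Its proof uses the two ends of a longest gap between weights as truth values. A jump across this gap compensates for a jump across any other gap.

**Theorem 8** *If $W$ is finite and $|W|\ge3$, then* CONS$(W,1,3)$ *is* NP*-hard.*

*Proof.* Suppose not. Choose three weights $a<b<c$. Replacing $W$ by $-W$ if necessary, we have $b-a\le c-b$. With $t$ slightly above $a+b+c$, they solve the system
$$a+b+c<t,\qquad 3b<t,\qquad 2b+c\ge t,\qquad a+2c\ge t.$$
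Apply Lemma 7 to this system. From now on $a,b,c$ denote its solution in the finite set $M$. All values below lie in $M$, and all constraints have width exactly 3.

*Normalization.* Without changing the truth of any constraint, replace $t$ by a real number that is not a sum of three elements of $M$. Then translate $M$ by $-t/3$. Now the threshold is 0, and no triple has sum 0.

Call $y,y'$ equivalent if $y+d+e$ and $y'+d+e$ have the same sign for all $d,e\in M$. Keep one representative of each class. Replacing values by their representatives changes the sign of no triple, so (L) and the above system remain valid. In addition,
$$y<y'\iff\text{there are } d,e\in M \text{ with } y+d+e<0<y'+d+e.\tag{1}$$
The system implies $a<b<0<c$ and
$$2a+c<0<a+2c.\tag{2}$$
The reflection $x\mapsto-x$ exchanges positive and negative constraints. It preserves (L), (1), and (2), with $-c,-a$ in the roles of $a,c$.

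*Gadgets for gaps.* Write $y^-$ and $y^+$ for the predecessor and successor of $y$ in $M$. A *gap* is a pair $(y,y^+)$. For gaps $\gamma_1,\dots,\gamma_k$, write $\mathrm{OR}(\gamma_1,\dots,\gamma_k)$ if some positive gadget rejects the tuple of lower ends, but accepts it when any one entry is raised to its upper end. Dually, write $\mathrm{NAND}(\gamma_1,\dots,\gamma_k)$ if some negative gadget rejects the tuple of upper ends, but accepts it when any one entry is lowered to its lower end. Every element of $M$ lies on one side of a given gap, so (L) yields:

> (∗) No gap $\gamma$ has both $\mathrm{OR}(\gamma,\gamma,\gamma)$ and $\mathrm{NAND}(\gamma,\gamma)$, or both $\mathrm{NAND}(\gamma,\gamma,\gamma)$ and $\mathrm{OR}(\gamma,\gamma)$.

Let $\alpha=(u,v)$ be a longest gap within $[a,c]$, and let $\omega=(l,h)$ be the gap with $l<0<h$. We use three rules and their reflections.

(R1) *$\mathrm{OR}(\dots,\gamma)$, $\mathrm{NAND}(\gamma,\delta)$, and $\mathrm{OR}(\delta,\beta)$ imply $\mathrm{OR}(\dots,\beta)$.*

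Join the three gadgets through two auxiliaries, one for $\gamma$ and one for $\delta$. If all terminals are at their lower ends, both auxiliaries are forced above their gaps, and the middle gadget rejects. If the last terminal is raised, put the auxiliaries at the upper end of $\gamma$ and the lower end of $\delta$. If another terminal is raised, use the opposite ends.

(R2) *$\mathrm{OR}(\dots,\gamma)$ implies $\mathrm{OR}(\dots,\delta)$ for every gap $\delta$ above $\gamma$.*

It suffices to treat the next gap. Make the old terminal $y$ an auxiliary, and join it to a new terminal $x$ by $y+d+e<0<x+d+e$ with auxiliaries $d,e$. By (1) this says exactly that $y<x$.

(R3) *Let $y,z\in(a,c]$ satisfy $u+y+z>0$, $u+y^-+z<0$, and $u+y+z^-<0$. Put $\gamma=(y^-,y)$ and $\delta=(z^-,z)$. Then $\mathrm{NAND}(\gamma,\delta)$, $\mathrm{OR}(\alpha,\gamma)$, and $\mathrm{OR}(\alpha,\delta)$ hold.*

The first gadget is a negative constraint with parameter $u$. The second is a positive constraint with parameter $z$. It accepts $(v,y^-)$ because $\alpha$ is longest, so that $v+y^-+z\ge u+y+z>0$. The third is analogous.

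*Claim.* *Let $v>0$, and if $\alpha=\omega$ assume also $l+h+c>0$. Then $\mathrm{NAND}(\alpha,\alpha)$.*

Let $p$ be the largest element with $v+2p<0$. By (2) it exists, and $a\le p\le l\le u$. We show $v+p+c>0$. If $p=u$, then $\alpha=\omega$ and this is the assumption. Otherwise $p^+\le u$, so $c-p^+\ge v-u\ge p^+-p$, and $v+p+c\ge v+2p^+>0$.

Let $z$ be the largest element with $v+p+z<0$. Then $p\le z<c$ and $v+p+z^+>0$. Also $v+p^++z>0$: for $z=p$ this is the previous inequality, and for $z\ge p^+$ it follows from the choice of $p$. The reflections of (R3) and (R1) now give the claim.

We contradict (∗) in each of three cases.

*Case 1: $v>0$ and $2l+v>0$.* The claim applies, since $l+h+c>2l+v$. Starting from $(l,l,l)$, raise entries as long as the sum stays negative. No entry reaches $v$. So a single positive constraint gives $\mathrm{OR}(\gamma_1,\gamma_2,\gamma_3)$ for three gaps, none of them above $\alpha$. By (R2) we get $\mathrm{OR}(\alpha,\alpha,\alpha)$, which contradicts (∗).

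*Case 2: $u>0$ and $2l+v<0$.* Again $\mathrm{NAND}(\alpha,\alpha)$ holds. From $h-l\le v-u$ we get $u+l+h\le2l+v<0$. As $h\le u$, it follows that $l+2h<0<3h$, and hence $\mathrm{NAND}(\omega,\omega,\omega)$. Rule (R3) with $y=z=h$ gives $\mathrm{OR}(\alpha,\omega)$. Then (R1) gives $\mathrm{OR}(\omega,\omega)$, which contradicts (∗).

These two cases used only (L), (1), and (2), so their reflections are excluded too. One possibility is left.

*Case 3: $\alpha=\omega$ and $2l+h<0<l+2h$.* The test with $P:x+y+z>0$ and $N:x+y+a<0$ fits $b,c$. Its loop is at least $h$, so $a+2h<0$. Since $b\le l$, we have altogether
$$a+2h<0<2l+c.$$
These inequalities and those defining the case are invariant under reflection. At least one of $a+l+c<0$ and $a+h+c>0$ holds, and reflection exchanges them. So assume $a+l+c<0$.

A negative constraint with parameter $l$ gives $\mathrm{NAND}(\omega,\omega)$. Let $z$ be the least element with $2l+z>0$, and put $\delta=(z^-,z)$. Then $h<z\le c$ and $l+h+z^-\ge l+2h>0$. So a single positive constraint gives $\mathrm{OR}(\omega,\omega,\delta)$.

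Let $y$ be the least element with $l+y+z>0$, and put $\gamma=(y^-,y)$. Here $y\le l$, and $y>a$ because $l+a+z\le a+l+c<0$. Moreover $l+y+z^-\le2l+z^-<0$. Rule (R3) gives $\mathrm{NAND}(\delta,\gamma)$ and $\mathrm{OR}(\gamma,\omega)$. By (R1) we obtain $\mathrm{OR}(\omega,\omega,\omega)$, which contradicts (∗). □

We turn to infinite weight sets. Here the ends of a gap need not belong to $M$, and we compensate by using wider constraints.

**Lemma 9** *Let $M$ and $t$ satisfy* (L)*, and let $m\le H$ and $5\le k\le m-4$. Suppose $a,c\in M$ satisfy*
$$(m-k+1)a+(k-1)c<t\le(m-k)a+kc.$$
*Put $\varphi(x)=\operatorname{st}\frac{x-a}{c-a}$. Then $\varphi(M\cap[a,c])$ is dense in $[0,1]$.*

*Proof.* Note that $a<c$. Let $K$ be the closure of $\varphi(M\cap[a,c])$, and suppose $K\ne[0,1]$. Let $(u_0,v_0)$ be a longest interval of $[0,1]\setminus K$, of length $g$. Every $x\in M$ is *low*, meaning $\varphi(x)\le u_0$, or *high*, meaning $\varphi(x)\ge v_0$.

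The number $\tau=\operatorname{st}\frac{t-ma}{c-a}$ lies in $[4,m-4]$. So the interval
$$(\tau-u_0-3v_0,\ \tau-3u_0-v_0)$$
lies in $[0,m-4]$, and its length is $2g$. Since $0,1\in K$, it contains a sum of $m-4$ elements of $K$. Hence it contains a sum $\sum\varphi(d_i)$ with $d_1,\dots,d_{m-4}\in M$. Put $s=t-\sum d_i$. Choose a low $u$ and a high $v$ with $\varphi(u),\varphi(v)$ sufficiently close to $u_0,v_0$. Then
$$x+y+z+v<s\ \text{ for low } x,y,z,\qquad x+y+z+u>s\ \text{ for high } x,y,z.\tag{3}$$
Comparing a sum of four terms with $s$ is a constraint of width $m$ with parameters $d_i$.

Suppose first that $2u+2v\ge s$. The test
$$P:\ x+y+z+v\ge s,\qquad N:\ x+y+2u<s$$
fits $u,v$. Its loop $w$ is high by (3), and $2u+2w<s$. Let $N'$ be $x+y+u+w<s$. The test $(P,N')$ fits $u,v$ if $2u+v+w<s$, and it fits $u,w$ otherwise. Its loop $w'$ is high and satisfies $2w'+w+u<s$, contrary to (3).

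Suppose now that $2u+2v<s$. The test
$$P:\ x+y+2v\ge s,\qquad N:\ x+y+z+u<s$$
fits $u,v$. Its loop $w$ is low, and $2w+2v\ge s$. Let $P'$ be $x+y+v+w\ge s$. The test $(P',N)$ fits $u,v$ if $u+2v+w\ge s$, and it fits $w,v$ otherwise. Its loop $w'$ is low and satisfies $2w'+w+v\ge s$, again contrary to (3). □

**Theorem 10** *If $W$ is not convex up to scaling, then* CONS$(W,1,H)$ *is* NP*-hard for some $H$. If $0\in W\subseteq[0,\infty)$, one can take $H=9$.*

*Proof.* Assume that the problem is NP-hard for no $H$. Fix $a_0<c_0$ in $W$ and an integer $k\ge5$. For all $0\le i,j\le2k$, let $F_0$ contain whichever of $ia+jc\ge t$ and $ia+jc<t$ is true at $a=a_0$, $c=c_0$, $t=k(a_0+c_0)$. Comparing the constraints for $(k+p,k+q)$ and $(k-p,k-q)$ shows that every solution satisfies
$$pa+qc>0\quad\text{for all integers } |p|,|q|\le k \text{ with } pa_0+qc_0>0.\tag{4}$$

Apply Lemma 7 with $H=4k$, and then Lemma 9 with $m=2k$. By Łoś's theorem there are $a_k<c_k$ in $W$ satisfying (4) such that every point of $[a_k,c_k]$ is within $(c_k-a_k)/k$ of $W$.

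Choose $r_k>0$ so that the vector $r_k(a_k,c_k)$ has the same length as $(a_0,c_0)$. By (4), a limit point of these vectors has nonnegative inner product with every integer vector in the half-plane $pa_0+qc_0>0$. Hence it equals $(a_0,c_0)$. So $r_kW$ approximates $[a_0,c_0]$ arbitrarily well as $k\to\infty$, and $W$ is convex up to scaling.

For the second statement, assume that CONS$(W,1,9)$ is not NP-hard. Apply Lemma 7 to the system $4c<t\le5c$, and Lemma 9 with $a=0$, $m=9$, $k=5$. For every $\varepsilon>0$ we obtain a real $c>0$ such that every point of $[0,c]$ is within $\varepsilon c$ of $W$. As $W\subseteq[0,\infty)$, it is convex up to scaling. □

For symmetric sets, negated weights allow us to subtract. This brings the width back to 3.

**Theorem 11** *If $W$ is symmetric, has unbounded range, and is not convex up to scaling, then* CONS$(W,1,3)$ *is* NP*-hard.*

*Proof.* There is a $\rho>0$ such that every interval $[0,c]$ contains an open interval of length $\rho c$ disjoint from $W$. Otherwise scaled copies of $W$ would approximate $[0,1]$, and by symmetry $[-1,1]$, arbitrarily well. Choose $m$ with $\eta=2^{2-m}<\rho/30$. Let $F_0$ be
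$$0<t\le e_0,\qquad o+e_0<t\le o+e_1,\qquad 2e_i+n_i<t\le e_{i+1}+n_i\quad(0\le i<m).$$
To solve it, take positive weights $e_0,s_0,e_1,s_1,\dots,e_m$, each at least twice the preceding one, and put $t=e_0$, $o=-e_0$, $n_i=-s_i$.

Suppose the problem is not NP-hard, and apply Lemma 7. Write $e=e_0$, $f=e_2$, $c=e_m$ for the values in $M$. The system forces $e_{i+1}>2e_i$, so
$$0<t\le e,\qquad 4e<f<\eta c,\qquad -f<o<0.$$

We use two gadgets, each with one auxiliary $n$:
$$A(y,z;x):\quad y+z+n<t\le x+n+e,$$
$$B(x;y,z):\quad x+n<t\le y+z+n.$$
Taking $n=-x$ shows that $A$ accepts if $y+z\le x$, and that $B$ accepts if $x+e\le y+z$. Conversely, $A$ implies $y+z<x+e$, and $B$ implies $x<y+z$.

Let $u,v,r\in M$ with $0<r\le v-u$. Define a test with terminals $x_i$ by
$$P:\quad A(y_i,u;x_i),\ B(z_i;f,y_i)\ \ (i=1,2,3),\qquad B(s;z_1,z_2),\ B(r;s,z_3),$$
$$N:\quad A(y_i,x_i;v),\ B(z_i;f,y_i)\ \ (i=1,2),\qquad B(r;z_1,z_2).$$
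It fits $u,v$. For the terminal of value $v$ in $P$, or of value $u$ in $N$, take $y_i=z_i=r$. For the other terminals take $y_i=-e$ and $z_i=e$. In $P$ take $s=e$ if $x_3=v$, and $s=r$ otherwise. By (L) the test has a loop $w\in M$. Adding the inequalities implied by the gadgets gives
$$u+\frac r3-2f<w<v-\frac r2+2f.\tag{5}$$

Let $\varphi(x)=\operatorname{st}(x/c)$, and let $K$ be the closure of $\varphi(M\cap[o,c])$. By the choice of $\rho$ and Łoś's theorem, there are $u_0,v_0\in K$ with $v_0-u_0\ge\rho$ and no point of $K$ between them.

Suppose some $r\in M$ has $6\eta<\varphi(r)<\rho$. Choose $u,v\in M$ with $\varphi(u)\le u_0$ and $\varphi(v)\ge v_0$, both sufficiently close to equality. Then (5) gives $u_0<\varphi(w)<v_0$, a contradiction.

Otherwise $K$ misses $(6\eta,v_1)$, where $v_1=\min(K\cap[\rho,1])$. Take $u=o$ and $v=r\in M$ with $v_1\le\varphi(r)<3v_1/2$. Then (5) gives
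$$6\eta<\frac\rho3-3\eta\le\varphi(w)\le\frac{3v_1}4+2\eta<v_1,$$
again a contradiction. □

## 4 Consistency Problems Solvable in Linear or Polynomial Time

We now give algorithms for the remaining cases, starting with coincidence 0.

**Lemma 12** CONS$(W,0,H)$ *is solvable in linear time for all $W$ and $H$. For finite $W\subseteq\mathbb Q$ no bound on the heaviness is needed.*

*Proof.* The examples have disjoint supports. So the answer depends only on which combinations of Hamming weight and label occur, and for fixed $H$ it can be read from a finite table.

For finite $W$ it is best to use $\max W$ in positive examples and $\min W$ in negative ones. The answer is therefore yes exactly if $|x|\max W>|y|\min W$ for all positive $x$ and negative $y$, where $|x|$ is the Hamming weight. For rational $W$, one pass finds the minimum of the left side and the maximum of the right side. □

For finite $W$ and fixed $H$, only constantly many thresholds must be tried: the sums of at most $H$ weights, and one larger number. The translation into 2SAT in the next proof is a standard one for inequalities in two variables; see [12].

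**Theorem 13** CONS$(W,C,2)$ *is solvable in linear time for finite $W$, and in polynomial time for every $W$.*

*Proof.* Let $W$ be finite and fix $t$. Introduce propositional variables for the statements $w_i\ge s$, where $s\in W$. Add the implications between them, and assert $w_i\ge\min W$. The statements $w_i>s$ and $w_i<s$ are then literals or constants. A positive example with ones at $i,j$ becomes the clauses
$$(w_i>s)\vee(w_j>s')\qquad\text{for all } s,s'\in W \text{ with } s+s'<t.$$
A negative one becomes $(w_i<s)\vee(w_j<s')$ for all $s+s'\ge t$. Lighter examples give shorter clauses. The resulting 2SAT instance is solved in linear time [1].

Now let $W$ be arbitrary. Pad all examples to two terms with a dummy input of weight 0. Consider a finite set $V\subseteq W$ and a threshold $t$ that is not a sum of two elements of $V\cup\{0\}$. List the elements of $V$ and the dummy weight by increasing distance from $t/2$. Write $+$ for those above $t/2$ and $-$ for those below, and mark the letter of the dummy. Call the words obtained in this way *realizable*. A sum of two listed numbers exceeds $t$ exactly if the later one has the letter $+$.

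Realizability is preserved when unmarked letters are deleted. By Higman's lemma [11], every set of words over a finite alphabet has finitely many minimal elements in the subsequence order. So, among words with one mark, realizability is characterized by a fixed finite list of forbidden subsequences. It can thus be tested in polynomial time.

If two adjacent unmarked letters are equal, one of the two weights can replace the other everywhere. For a neuron with $n$ inputs it therefore suffices to try the $O(n^2)$ words of length at most $n+1$ without such a repetition. For each realizable one, represent the $i$-th letter by $+i$ or $-i$ and take threshold 0. Fix the dummy at the marked number, let the other weights range over the unmarked numbers, and solve the 2SAT instance above. □

For two weights and heaviness 3 we distinguish cases by the threshold, as in [16]. In addition to 2SAT we need Horn formulas.

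**Theorem 14** *If $W=\{a,b\}$ with $a<b$ is not skew, then* CONS$(W,C,3)$ *is solvable in linear time.*

*Proof.* Fix $t$, and read $b$ as true and $a$ as false. Put $j_k=\lceil(t-ka)/(b-a)\rceil$. A positive example of Hamming weight $k$ requires at least $j_k$ true weights, and a negative one requires fewer than $j_k$. Unless $1\le j_k\le k$, these conditions are constant. Otherwise they are conjunctions of positive clauses of length $k-j_k+1$ and of negative clauses of length $j_k$, respectively.

If $j_3\notin\{1,3\}$, all clauses have length at most 2.

Let $j_3=1$, that is, $3a<t\le2a+b$. A negative clause with more than one literal requires $j_2=2$, that is, $a+b<t\le2b$. Together these give $0<3a<2b$, which is excluded. So the formula is dual Horn.

Let $j_3=3$, that is, $a+2b<t\le3b$. A positive clause with more than one literal requires $j_2=1$, that is, $2a<t\le a+b$. Together these give $2a<3b<0$, which is excluded. So the formula is Horn.

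In each case satisfiability is decided in linear time [1, 7]. □

This completes the proofs of Theorems 1 and 3. It remains to prove part (b) of Theorem 2.

**Theorem 15** *Let $W$ be convex up to scaling, with convex hull $I$. Then $W$-neurons and $I$-neurons compute the same Boolean functions, and consistency can be decided as stated in Theorem 2(b).*

*Proof.* The weights of an $I$-neuron lie in some interval $[a,c]$ with $a,c\in W$. Lower its threshold slightly so that all inequalities are strict. Small changes of the weights then preserve the function, so the weights can be moved into $rW$ for a suitable $r>0$. Dividing weights and threshold by $r$ gives a $W$-neuron.

It remains to decide whether the strict inequalities given by the examples have a solution with weights in $I$. These inequalities are homogeneous in $(w,t)$. If 0 is an interior point of $I$, every real solution can be scaled into $I$, and linear programming applies. Otherwise we may assume $I\subseteq[0,\infty)$. Test by linear programming whether there is a solution with positive weights, and reject if not. If $\inf I=0$ or $\sup I=\infty$, such a solution can be scaled into $I$.

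In the remaining case, compute the least $\lambda$ for which the weak versions of the inequalities have a solution with $1\le w_i\le\lambda$ for all $i$. This is a linear program with a rational optimum. Taking convex combinations with a strict solution shows that $\lambda$ is the infimum of $\max_i w_i/\min_i w_i$ over all strict solutions with positive weights. A strict solution in $I$ can be moved into the interior of $I$. Hence one exists exactly if $\lambda<\sup W/\inf W$. □

## 5 Concluding Remarks

The table shows where NP-hardness begins for coincidence at least 1, assuming P ≠ NP.

| Weight set | Least hard heaviness |
|---|---|
| two weights, not skew | 4 |
| two weights, skew | 3 |
| finite, at least three weights | 3 |
| symmetric, unbounded range, not convex up to scaling | 3 |
| nonnegative, containing 0, not convex up to scaling | between 3 and 9 |

Schmitt's reduction for maximum consistency [16, Theorem 8] works for every weight set, with two weights $a<c$ in place of 0 and 1 and threshold $a+c$. So maximum consistency is always NP-hard at coincidence 1 and heaviness 2. By Theorem 1, the distance between the two dividing lines falls from two to one when $\{0,1\}$ is replaced by any finite set of larger cardinality. This disproves the conjecture of [16] for all finite weight sets.

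For infinite sets the distance can be arbitrarily large, and the constant $H$ in Theorem 2(a) must in general depend on $W$. The set $W=[N,N+1]\cup\{N+2\}$ with $N>0$ is not convex up to scaling. Yet for heaviness at most $N/2$, a lighter example always has a smaller weighted sum than a heavier one. In a consistent instance, therefore, no positive example is lighter than a negative one, and at most one Hamming weight carries both labels. Any real solution for the examples of that Hamming weight can be scaled and translated into $[N,N+1]$. So the problem is in P up to heaviness $N/2$.

Two questions remain open. The first is whether the bound 9 in the last row of the table can be replaced by 3 for all infinite sets in that row. The proof of Theorem 8 does not carry over, because it needs the ends of the gaps to be attained. The second concerns the threshold, which was unrestricted here. An explicit dividing line for every finite weight set and every prescribed range of thresholds would extend Theorem 2 of [16] as well.

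## References

[1] B. Aspvall, M. F. Plass, and R. E. Tarjan, *A linear-time algorithm for testing the truth of certain quantified Boolean formulas*, Information Processing Letters, 8 (1979), pp. 121–123.

[2] M. Bodirsky, M. Hils, and B. Martin, *On the scope of the universal-algebraic approach to constraint satisfaction*, Logical Methods in Computer Science, 8(3) (2012).

[3] M. Bodirsky, P. Jonsson, and T. von Oertzen, *Essential convexity and complexity of semi-algebraic constraints*, Logical Methods in Computer Science, 8(4) (2012).

[4] A. Bulatov, *A dichotomy theorem for nonuniform CSPs*, in Proceedings of FOCS, 2017, pp. 319–330.

[5] A. Bulatov, P. Jeavons, and A. Krokhin, *Classifying the complexity of constraints using finite algebras*, SIAM Journal on Computing, 34 (2005), pp. 720–742.

[6] I. Doron-Arad, *On the hardness of training deep neural networks discretely*, arXiv:2412.13057, 2024.

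[7] W. F. Dowling and J. H. Gallier, *Linear-time algorithms for testing the satisfiability of propositional Horn formulae*, Journal of Logic Programming, 1 (1984), pp. 267–284.

[8] E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, and S. Szeider, *The computational complexity of concise hypersphere classification*, in Proceedings of ICML, 2023. arXiv:2312.07103.

[9] T. Feder and M. Y. Vardi, *The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory*, SIAM Journal on Computing, 28 (1998), pp. 57–104.

[10] R. Ganian, F. Sommer, and M. Sorge, *Tractability via low dimensionality: The parameterized complexity of training quantized neural networks*, in Proceedings of ICLR, 2026.

[11] G. Higman, *Ordering by divisibility in abstract algebras*, Proceedings of the London Mathematical Society (3), 2 (1952), pp. 326–336.

[12] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir, *Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality*, Mathematical Programming, 62 (1993), pp. 69–83.

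[13] P. Jonsson and J. Thapper, *Constraint satisfaction and semilinear expansions of addition over the rationals and the reals*, Journal of Computer and System Sciences, 82 (2016), pp. 912–928.

[14] G. Kun, *Constraints, MMSNP and expander relational structures*, Combinatorica, 33 (2013), pp. 335–347.

[15] L. Pitt and L. G. Valiant, *Computational limitations on learning from examples*, Journal of the ACM, 35 (1988), pp. 965–984.

[16] M. Schmitt, *On the complexity of consistency problems for neurons with binary weights*, Ulmer Informatik-Berichte 94-01, Universität Ulm, 1994.

[17] M. Schmitt, *Some dichotomy theorems for neural learning problems*, Journal of Machine Learning Research, 5 (2004), pp. 891–912.

[18] D. Zhuk, *A proof of the CSP dichotomy conjecture*, Journal of the ACM, 67 (2020), Article 30.
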